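# The gain from averaging linear and convex aggregates over sample splits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what is gained when an aggregate of density estimators is averaged over several splits of the sample into $m$ training and $\ell=n-m$ validation points. For kernel and other additive estimators, balanced averaging gives back all but $\ell^2/n$ of the validation points. The leading constant against the full-sample oracle drops from $n/m$ to $(n+m)^2/(4nm)$, that is, from $2$ to $9/8$ for equal halves. For arbitrary symmetric estimators and splits, we find the exact worst-case leading term and show that averaging any other aggregation rule cannot improve it. Averaging also separates linear from convex aggregation. The worst-case excess over the full-sample oracle is of order $n^{-1/2}$ for one split, $n^{-2/3}$ for the averaged convex aggregate and, up to logarithms, $n^{-4/5}$ for the averaged linear aggregate.

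*Short title:* Averaged aggregates.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations whose density $p$ belongs to the class $\mathcal P_0$ of densities on $\mathbb R^d$ bounded by $L$. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of $L_2(\mathbb R^d)$, and put $R_n(\hat p,p)=E\|\hat p-p\|^2$.

A *split* is a set $S$ of $m$ indices, $1\le m<n$. The training sample $(X_i)_{i\in S}$ produces $M\ge2$ estimators $\hat p^S_j$, with combinations $\mathsf p^S_\lambda=\sum_j\lambda_j\hat p_j^S$. The other $\ell=n-m$ points select the combination $\tilde p^S$ that minimizes
$$\gamma_S(\lambda)=\|\mathsf p^S_\lambda\|^2-\frac2\ell\sum_{i\notin S}\mathsf p^S_\lambda(X_i),\qquad\lambda\in H.$$
Here $H=\mathbb R^M$ (linear aggregation) or $H$ is convex and compact (convex aggregation). The main example of the second kind is $\Lambda^M=\{\lambda:\lambda_j\ge0,\ \sum_j\lambda_j\le1\}$.

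Rigollet and Tsybakov (2007) define the *averaged aggregate* $\tilde p^{\mathbb S}$ as the mean of $\tilde p^S$ over a family $\mathbb S$ of $N$ splits. Their Corollary 4.1 gives
$$R_n(\tilde p^{\mathbb S},p)\le\inf_{\lambda\in H}R_m(\lambda)+\frac{4LM}\ell,\qquad R_m(\lambda)=E\|\mathsf p^S_\lambda-p\|^2,\tag{1.1}$$
without the factor 4 in the linear case. The average is handled by Jensen's inequality, so the bound is the same for one split as for all of them. In their simulations, however, the risk depends on the number of splits and levels off at about twenty.

To measure the gain, consider *additive* estimators $\hat p_j^S=m^{-1}\sum_{i\in S}k_j(X_i)$, where $k_j$ takes values in $L_2$. Kernel estimators, histograms and series estimators are of this form. If $B$ and $V$ are the squared bias and the integrated variance of $\mathsf p_\lambda^S$, then the same combination computed from $t$ points has risk
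$$R_t(\lambda)=B+mV/t.$$
We use this formula for all real $t>0$. Two problems arise.

1. **The leading term.** What replaces $R_m(\lambda)$ in (1.1) for a given family $\mathbb S$, and can another aggregation rule do better?
2. **The choice of splits.** How close to the full-sample risk $R_n(\lambda)$ can one get by choosing $\ell$ and $\mathbb S$?

Call $\mathbb S$ *balanced* if every observation is used for training equally often, as in $N$-fold splitting. For balanced families and contractive smoothers we prove
$$R_n(\tilde p^{\mathbb S},p)\le\min\Big\{R_{n-\ell^2/n}(\lambda),\ \frac{(n+m)^2}{4nm}R_n(\lambda)\Big\}+\frac{4LM}\ell.\tag{1.2}$$
For $N$ folds the constant is $1+1/(4N(N-1))$, whereas (1.1) gives $1+1/(N-1)$. Neither $\ell^2/n$ nor the constant can be improved, whichever rule is averaged. We also solve the first problem for non-additive estimators and unbalanced families.

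For the second problem, the best worst-case excess of the averaged convex aggregate over $R_n(\lambda)$, with at most $N$ splits, is of order $\sqrt{M/(nN)}+(M/n)^{2/3}$. For the linear aggregate and fixed $M$, the best order is $n^{-4/5}$ up to logarithms. The linear aggregate has a vanishing excess even with validation samples of size one.

Averaging over splits is also used by Yang (2001) and by Maillard, Arlot and Lerasle (2021). Their general bounds, like (1.1), are those of a single split. Maillard (2020) proves a real gain for averaged hold-out selection among trigonometric series estimators, under conditions on the Fourier coefficients. For selection by $N$-fold cross-validation, Arlot and Lerasle (2016) obtain essentially the constant $N/(N-1)$, and Arlot (2008) shows in a regression example that some constant factor is lost. The oracle inequality of van der Laan, Polley and Hubbard (2007) for stacking also refers to the training size. We know of no earlier sharp general bound that reflects the averaging.

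Other procedures avoid splitting by using the form of the estimators. Lerasle, Magalhães and Reynaud-Bouret (2016) select among additive estimators with leading constant $1+\delta$ and a remainder proportional to $1/(\delta n)$, which again gives a worst-case excess of order $n^{-1/2}$. Chernova, Lavancier and Rochet (2020) combine kernel estimators of a twice differentiable density. Affine estimators in regression are treated by Bellec (2018) and Peng (2026). Our lower bounds concern averages of split-by-split rules and do not apply to such procedures.

Several of our tools are borrowed. The constant in (1.2) is that of the Kantorovich inequality, which also governs the efficiency of a wrongly weighted mean [Tukey (1948)]. The variance formula for averages over subsamples goes back to Hoeffding (1948) and Blom (1976). The rate $n^{-4/5}$ rests on a theorem of Kane (2014) about polynomial threshold functions.

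Section 2 contains the oracle inequalities and Section 3 the matching lower bounds. Section 4 treats the size and number of the splits. Section 5 specializes the results to kernel estimators. The letters $c,c_i$ denote positive constants.

## 2. Oracle inequalities for averaged aggregates

We assume that $p\in\mathcal P_0$, and that the $\hat p_j^S$ are symmetric functions of the training sample with $E\|\hat p_j^S\|^2<\infty$. For families $a=(a^S)_{S\in\mathbb S}$ and $a'$ of random functions, put
$$\bar a=\frac1N\sum_Sa^S,\qquad\langle a,a'\rangle=\frac1N\sum_SE(a^S,a'^S),\qquad\|a\|_*^2=\langle a,a\rangle.$$
A single function is regarded as a constant family. Jensen's inequality reads $\|\bar a\|_*\le\|a\|_*$. We often omit the superscript $S$.

Let $Z^S(f)=\ell^{-1}\sum_{i\notin S}f(X_i)-(f,p)$. For a symmetric operator $A$ of finite rank with orthonormal eigenfunctions $\phi_j$, put $AZ^S=\sum_jZ^S(\phi_j)A\phi_j$. If $A$ is independent of the validation sample, then $AZ^S$ is conditionally centered and
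$$E\|AZ^S\|^2\le\frac L\ell\,E\|A\|_{\rm HS}^2.\tag{2.1}$$
Let $\Pi^S$ be the orthogonal projector onto the span of the $\hat p_j^S$, and let $\zeta^S=\Pi^SZ^S$. Then $\|\zeta\|_*^2\le LM/\ell$.

The criterion $\gamma_S(\lambda)$ equals $\|\mathsf p_\lambda^S-p-\zeta^S\|^2$ up to a term free of $\lambda$. So $\tilde p^S$ is the projection of $p+\zeta^S$ onto the closed convex set $\{\mathsf p_\lambda^S:\lambda\in H\}$. Write $\tilde p^S=p+e^S$, and let $p+e_0^S$ be the projection of $p$ onto the same set. Fix a non-random $\lambda\in H$ and put $u^S=\mathsf p_\lambda^S-p$. The standard properties of projections give
$$(e-\zeta,e-u)\le0,\qquad(e_0,e_0-u)\le0,\qquad\|e-e_0\|\le\|\zeta\|.\tag{2.2}$$
In the linear case $e=e_0+\zeta$.

A square integrable symmetric statistic of the training sample has an orthogonal Hoeffding decomposition $a^S=\sum_{I\subset S}a_{|I|}(X_I)$. Its *profile* is the vector $y=(y_0,\dots,y_m)$ with $y_k\ge0$ and $y_k^2=\binom mkE\|a_k\|^2$. By orthogonality,
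$$\|a\|_*^2=|y|^2,\qquad\|\bar a\|_*^2=\sum_k\tau_ky_k^2,\qquad\tau_k=\frac1{N^2}\sum_{S,S'}\binom{|S\cap S'|}k\Big/\binom mk.\tag{2.3}$$
The profile of an estimator means that of its error. Let $\pi_i$ be the fraction of the splits that contain $i$, and set
$$\rho=\frac mn,\qquad\tau=\tau_1=\frac1m\sum_i\pi_i^2.$$
Since $\sum_i\pi_i=m$, we have $\rho\le\tau\le1$, and $\tau=\rho$ exactly for balanced families. Finally define
$$\Phi(y)=\max\Big\{\Big(\sum_k\tau_kx_k^2\Big)^{1/2}:\ x\in\mathbb R^{m+1},\ |x|^2\le x\cdot y\Big\}.$$
The constraint describes the ball with center $y/2$ and radius $|y|/2$.

**Theorem 2.1.** *Let $\lambda\in H$ and let $y$ be the profile of $\mathsf p_\lambda^S$. Then*
$$\sqrt{R_n(\tilde p^{\mathbb S},p)}\le\Phi(y)+\sqrt{LM/\ell}.\tag{2.4}$$
*In particular, with $\bar{\mathsf p}_\lambda=N^{-1}\sum_S\mathsf p^S_\lambda$,*
$$\sqrt{R_n(\tilde p^{\mathbb S},p)}\le\tfrac12\sqrt{R_n(\bar{\mathsf p}_\lambda,p)}+\tfrac12\sqrt{R_m(\lambda)}+\sqrt{LM/\ell}.\tag{2.5}$$

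PROOF. The function $e_0$ is a symmetric statistic of the training sample, and $\|e_0\|\le\|u\|$. Let $x$ be its profile. By (2.2) and the Cauchy–Schwarz inequality in each order,
$$|x|^2=E\|e_0\|^2\le E(e_0,u)\le x\cdot y.$$
Hence $\|\bar e_0\|_*\le\Phi(y)$ by (2.3). Also $\|\bar e-\bar e_0\|_*\le\|\zeta\|_*$, which proves (2.4). For (2.5), write $x=y/2+z$ with $|z|\le|y|/2$, and use $\tau_k\le1$ and the triangle inequality. ∎

So, up to the remainder, the averaged aggregate collects at least half of the reduction in root risk that bagging over the same splits gives to any combination.

We now turn to additive estimators, for which the cross term obtained by squaring (2.4) can be removed. Put $k_\lambda=\sum_j\lambda_jk_j$ and $\psi=k_\lambda-Ek_\lambda(X_1)$. Let $\kappa=\kappa(\lambda)$ be the smallest non-negative number such that
$$E(\psi(X_1),f)^2\le\kappa^2L\|f\|^2\qquad\text{for all }f\in L_2.$$
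It is at most the $L_2$ operator norm of $f\mapsto(k_\lambda(\cdot),f)$. In particular, $\kappa\le1$ for convex combinations of histograms, projection estimators, and kernel estimators whose kernel has a Fourier transform bounded by 1. This is the contractive case of (1.2).

Write $u^S=b+\xi^S$, where $b$ is the bias, and
$$\xi^S=\frac1m\sum_{i\in S}\psi(X_i),\qquad\xi'^S=\frac1\ell\sum_{i\notin S}\psi(X_i).$$
Given the training sample, $\xi'$ is centered. Also $\|\Pi\xi'\|_*^2\le\kappa^2LM/\ell$. For $\mu>1$ put
$$\alpha=\frac\mu{2(\mu-1)},\quad\beta=\frac\mu{2(\mu-\tau)},\quad w=\alpha b+\beta\xi,\quad\Psi_\mu=\frac{\mu^2}4\Big(\frac B{\mu-1}+\frac V{\mu-\tau}\Big).$$

**Lemma 2.1.** *Let $\|a\|_*<\infty$. Assume either that $\mathbb S$ is balanced, or that $a^S$ is the same function of the training and validation samples for all $S$, symmetric in each of them. Then*
$$2\langle a,\bar w\rangle=\mu\langle a,2w-u\rangle+2(1-\tau)\beta\langle a,\xi'\rangle,\tag{2.6}$$
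$$\|\bar a\|_*^2\le\Psi_\mu+\mu\langle a,a-u\rangle+2(1-\tau)\beta\langle a,\xi'\rangle-(\mu-1)\|a-w\|_*^2.\tag{2.7}$$

PROOF. We have $\bar\xi=m^{-1}\sum_i\pi_i\psi(X_i)$, so $\|\bar\xi\|_*^2=\tau V$. We claim that
$$\langle a,\bar\xi\rangle=\tau\langle a,\xi\rangle+(1-\tau)\langle a,\xi'\rangle.\tag{2.8}$$
In the balanced case, $\bar\xi=\rho\xi^S+(1-\rho)\xi'^S$ for each $S$. In the other case, $E(a^S,\psi(X_i))$ equals $\langle a,\xi\rangle$ for $i\in S$ and $\langle a,\xi'\rangle$ for $i\notin S$. These two values receive the total weights $m^{-1}\sum\pi_i^2=\tau$ and $m^{-1}\sum\pi_i(1-\pi_i)=1-\tau$. This proves (2.8). Now (2.6) follows because $2(\alpha b+\tau\beta\xi)=\mu(2w-u)$.

Next, by Jensen's inequality,
$$\|\bar a\|_*^2=\|\bar a-\bar w\|_*^2+2\langle a,\bar w\rangle-\|\bar w\|_*^2\le\|a-w\|_*^2+2\langle a,\bar w\rangle-\|\bar w\|_*^2.$$
Insert (2.6) and the identities
$$\langle a,2w-u\rangle=\langle a,a-u\rangle+\|w\|_*^2-\|a-w\|_*^2,$$
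$$\mu\|w\|_*^2-\|\bar w\|_*^2=(\mu-1)\alpha^2B+(\mu-\tau)\beta^2V=\Psi_\mu.$$
This gives (2.7). ∎

Define
$$C(\rho,\tau)=\max_{0\le t\le1}\Big(1+t\,\frac{1-\rho}\rho\Big)\big(1-t(1-\tau)\big)=\begin{cases}\dfrac{(1-\rho\tau)^2}{4\rho(1-\rho)(1-\tau)},&\tau<\dfrac1{2-\rho},\\[3mm]\tau/\rho,&\text{otherwise.}\end{cases}$$
Then $C(\rho,1)=n/m$ and $C(\rho,\rho)=(n+m)^2/(4nm)$.

**Theorem 2.2.** *For additive estimators, any family $\mathbb S$ and any $\lambda\in H$,*
$$R_n(\tilde p^{\mathbb S},p)\le\min\big\{R_{m(2-\tau)}(\lambda),\ C(\rho,\tau)R_n(\lambda)\big\}+\frac{2LM}\ell+\frac{2\kappa LM}n.\tag{2.9}$$

PROOF. Let $\mu>1$ and $2\tau\le\mu\le2$, so that $\beta\le1$. The functions $u$ and $e_0$ depend on the training sample only, and $e-e_0$ lies in the range of $\Pi$. By (2.2),
$$\langle e,e-u\rangle\le\langle\zeta,e-u\rangle=\langle\zeta,e-e_0\rangle\le\frac{LM}\ell,\qquad\langle e,\xi'\rangle=\langle e-e_0,\Pi\xi'\rangle\le\frac{\kappa LM}\ell.$$
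Since $1-\tau\le\ell/n$, inequality (2.7) with $a=e$ gives (2.9) with $\Psi_\mu$ in place of the minimum. It remains to choose $\mu$.

The choice $\mu=2$ gives $\Psi_\mu=B+V/(2-\tau)=R_{m(2-\tau)}(\lambda)$.

If $\tau<1/(2-\rho)$, take $\mu=(1-\rho\tau)/(1-\rho)$. Then $\max(1,2\tau)<\mu\le1+\rho$ and $\mu-1=\rho(\mu-\tau)$. Hence $\Psi_\mu=C(\rho,\tau)(B+\rho V)=C(\rho,\tau)R_n(\lambda)$.

Otherwise take $\mu=2\tau>1$. Then $\Psi_\mu=\tau^2B/(2\tau-1)+\tau V\le(\tau/\rho)(B+\rho V)$. ∎

For balanced families $m(2-\tau)=n-\ell^2/n$, and we obtain (1.2).

If $\mathbb S$ is drawn independently of the data, the proof goes through with $E\tau$ in place of $\tau$. Indeed, the family enters only through Jensen's inequality, (2.8) and $\|\bar\xi\|_*^2=\tau V$, and the last two are affine in $\tau$. For $N$ independent uniform splits, $E\tau=\rho+(1-\rho)/N$.

The lemma also covers stacking [cf. Smyth and Wolpert (1999)], where one weight vector is chosen by cross-validation and the estimators are then refitted.

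**Theorem 2.3.** *Let the estimators be additive and $\mathbb S$ balanced. Let $\hat\lambda$ minimize $\sum_S\gamma_S$ over $H$, and put $\tilde p^{\rm st}=n^{-1}\sum_{i=1}^nk_{\hat\lambda}(X_i)$. Then, for all $\lambda\in H$,*
$$R_n(\tilde p^{\rm st},p)\le\frac{(n+m)^2}{4nm}\Big\{R_n(\lambda)+\Big(1+\frac{\kappa\ell}n\Big)^2\frac{LM}\ell\Big\}.$$

PROOF. Put $a^S=\mathsf p^S_{\hat\lambda}-p$, so that $\bar a=\tilde p^{\rm st}-p$. Optimality of $\hat\lambda$ gives $\sum_S(a^S-\zeta^S,a^S-u^S)\le0$. Hence $\|a\|_*<\infty$ and
$$\langle a,a-u\rangle\le\langle\zeta,a-u\rangle=\langle\zeta,a-w\rangle.$$
Also $\langle a,\xi'\rangle=\langle a-u,\Pi\xi'\rangle=\langle a-w,\Pi\xi'\rangle$. Take $\mu=1+\rho$, so that $2\beta=\mu$, and write $z=\|a-w\|_*$. Then (2.7) gives
$$\|\bar a\|_*^2\le C(\rho,\rho)R_n(\lambda)+(1+\rho)(1+\kappa\ell/n)\sqrt{LM/\ell}\;z-\rho z^2.$$
Maximize over $z$. ∎

## 3. Lower bounds and optimality of the leading term

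We now replace the minimization of $\gamma_S$ by an arbitrary rule. We ask only that it satisfy a weak oracle inequality for two fixed functions.

**Definition 3.1.** A measurable map $\mathcal A:L_2\times L_2\times(\mathbb R^d)^\ell\to L_2$ is a *$(C_0,\Delta)$-rule* if, for all $f_1,f_2\in L_2$ and all densities $q\le2$,
$$E_q\|\mathcal A(f_1,f_2;X_1,\dots,X_\ell)-q\|^2\le C_0\min_j\|f_j-q\|^2+\Delta.$$
Its average $\mathcal A^{\mathbb S}$ is the mean of $\mathcal A^S=\mathcal A(\hat p_1^S,\hat p_2^S;(X_i)_{i\notin S})$ over $S\in\mathbb S$.

The output of a rule need not lie in the span of $f_1$ and $f_2$.

**Theorem 3.1.** *Let $\mathcal A$ be a $(C_0,\Delta)$-rule and $\mathbb S$ any family of splits. Let $y\in[0,\infty)^{m+1}$ with $y_0>0$, and put $\omega=4|y|^4/y_0^2$. There exist a density $p\le2$ and symmetric estimators $\hat p_1,\hat p_2$ such that the profile of $\hat p_1$ is within distance $\omega$ of $y$ and*
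$$\sqrt{R_n(\mathcal A^{\mathbb S},p)}\ge\Phi(y)-\sqrt\Delta-(1+\sqrt{C_0})\,\omega.\tag{3.1}$$
*If $y_k=0$ for all $k\ge2$, both estimators can be taken additive with $\kappa\le1$.*

When $y$ is multiplied by $\delta$, the term $\Phi(y)$ is multiplied by $\delta$ and $\omega$ by $\delta^2$. So (3.1) matches (2.4) to first order for risks that tend to zero more slowly than the remainders.

PROOF. We arrange that, given the two fitted functions, the validation sample looks as if it had been drawn from $\hat p_2^S$. The rule must then return approximately $\hat p_2^S$.

*The extremal vector.* Let $x$ attain the maximum in $\Phi(y)$, and recall that $\tau_k\le\tau_0=1$. Put $z=x-y/2$. If $z_0<0$, changing its sign increases the objective. If $|z|<|y|/2$, so does increasing $z_0$. If $y_k=0\ne z_k$, so does replacing $(z_0,z_k)$ by $((z_0^2+z_k^2)^{1/2},0)$. Therefore
$$x_0\ge y_0/2,\qquad|x|^2=x\cdot y,\qquad x_k=0\ \text{ whenever }y_k=0.$$

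*Statistics with a prescribed profile.* Let $\mathbb W$ be the space of polynomials of degree at most $m$ in indeterminates $t_1,\dots,t_J$, with the monomials as an orthonormal basis. Let $U_1,\dots,U_n$ be independent and uniform on $\{\pm t_1,\dots,\pm t_J\}$, and set
$$\eta_k^S=\binom mk^{-1/2}\sum_{I\subset S,\,|I|=k}\ \prod_{i\in I}U_i,\qquad0\le k\le m.$$
This is a Hoeffding component of order $k$ with $E|\eta_k^S|^2=1$, and $\eta_0$ is constant. If the $U_i$, $i\in S$, involve distinct indeterminates, then $\eta_0,\eta_1^S,\dots,\eta_m^S$ are orthonormal. If all $n$ indeterminates are distinct, then also $|\bar\eta_k|^2=\tau_k$. Put
$$\theta=-\frac{|x|^2}{x_0}\eta_0,\qquad v_1^S=\theta+\sum_ky_k\eta_k^S,\qquad v_2^S=\theta+\sum_kx_k\eta_k^S.\tag{3.2}$$
Then $|\theta|^2\le\omega$. In the orthonormal case, $|x|^2=x\cdot y$ gives
$$(v_2^S-\theta)\cdot v_1^S=(v_2^S-\theta)\cdot v_2^S=0.\tag{3.3}$$
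So $v_2^S$ is then the projection of $\theta$ onto the span of $v_1^S$ and $v_2^S$.

*A random embedding.* Divide $[0,1]^d$ into $4JD$ cells of equal volume. Label them by $(U,Y,\sigma)$, where $U\in\{\pm t_j\}$, $Y\in\{1,\dots,D\}$ and $\sigma=\pm1$. All functions below vanish outside the cube. Let $g_1,\dots,g_D$ be independent standard Gaussian vectors in $\mathbb W$, and let $[\,\cdot\,]$ denote truncation to $[-1,1]$. Define
$$Fv=\sigma\,(g_Y\cdot v),\qquad p=1+\sigma\,[g_Y\cdot\theta],\qquad\hat p_j^S=1+Fv_j^S,$$
where $(U_i,Y_i,\sigma_i)$ is the label of $X_i$. Then $p$ is a density bounded by 2, and the pairs $(U_i,Y_i)$ are uniform whatever $g$ is. Since $|s-[s]|\le s^2/4$,
$$\omega_0:=\big(E\|1+F\theta-p\|^2\big)^{1/2}\le\frac{\sqrt3}4|\theta|^2<\frac\omega2.$$
Let $\Omega$ be the event that the $n$ indeterminates are distinct and that $Y_1,\dots,Y_n$ are distinct.

*What the rule sees.* Fix $S$. Let $\mathcal G$ be generated by $(U_i)_{i\in S}$ and the numbers $g_r\cdot v_j^S$, for $r\le D$ and $j=1,2$. The fitted functions are $\mathcal G$-measurable, and $q=E(p\mid\mathcal G)$ is a density bounded by 2.

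Given $\mathcal G$, the vectors $g_r$ remain independent. Hence the conditional density of the validation sample coincides with $q^{\otimes\ell}$ at all points with distinct labels $Y$. Moreover, when the training indeterminates are distinct, (3.3) gives $E(g_r\cdot\theta\mid\mathcal G)=g_r\cdot v_2^S$. On this $\mathcal G$-measurable event we have $\hat p_2^S-q=E(1+F\theta-p\mid\mathcal G)$, and the right side has mean squared norm at most $\omega_0^2$.

Apply Definition 3.1 conditionally on $\mathcal G$, and then the triangle inequality. This yields
$$\big(E\|\mathcal A^S-\hat p_2^S\|^2\mathbf 1_\Omega\big)^{1/2}\le\sqrt\Delta+(1+\sqrt{C_0})\,\omega_0.\tag{3.4}$$
By convexity, the same bound holds for $\mathcal A^{\mathbb S}-\bar p_2$, where $\bar p_2=N^{-1}\sum_S\hat p_2^S$.

*Fixing the embedding.* Let $D\to\infty$ and then $J\to\infty$, so that $P(\Omega)\to1$. By the law of large numbers, with probability tending to one, $\|Fv\|=(1+o(1))|v|$ uniformly on $\mathbb W$ and $\|1+F\theta-p\|\le\omega_0+o(1)$. We can therefore fix a $g$ with these properties for which the averaged form of (3.4) holds conditionally on $g$, up to a factor $1+o(1)$.

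For this $g$, the profile of $\hat p_1$ is within $\omega_0+o(1)$ of $y$. On $\Omega$ we have $|\sum_kx_k\bar\eta_k|=\Phi(y)$, so $\|\bar p_2-p\|\ge\Phi(y)-\omega_0-o(1)$. Hence
$$\sqrt{R_n(\mathcal A^{\mathbb S},p)}\ge\Phi(y)-\sqrt\Delta-(2+\sqrt{C_0})\,\omega_0-o(1),$$
and (3.1) follows from $\omega_0<\omega/2$.

If $y_k=0$ for $k\ge2$, only $\eta_0$ and $\eta_1^S=m^{-1/2}\sum_{i\in S}U_i$ occur in (3.2). The estimators are then additive. Since $E(FU_1,f)^2\le\|F\|^2\|f\|^2/J$, we have $\kappa\le1$ for large $J$. ∎

**Corollary 3.1.** *Let $L\ge2$, and let $n\to\infty$ along families with fixed $\rho$ and $\tau$. Consider $(C_0,\Delta_n)$-rules with $\Delta_n\to0$. Suppose that*
$$R_n(\mathcal A^{\mathbb S},p)\le c_1B+c_2V+o(1)$$
*uniformly over $p\in\mathcal P_0$ and pairs of additive estimators with $\kappa\le1$, where $B$ and $V$ refer to $\hat p_1$. If $c_2=\rho c_1$, then $c_1\ge C(\rho,\tau)$. If $c_1=1$, then $c_2\ge1/(2-\tau)$. Thus both leading terms in (2.9) are optimal.*

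PROOF. Fix $y=(y_0,y_1,0,\dots,0)$ with $y_0,y_1>0$. Apply Theorem 3.1 to $\delta_ny$, where $\delta_n\to0$ slowly enough. This gives $\Phi(y)^2\le c_1y_0^2+c_2y_1^2$. The choice $x=y$, with $y_0\to0$, shows that $c_2\ge\tau$. This proves the first claim when $\tau\ge1/(2-\rho)$, and the second when $\tau=1$.

Now let $\max(1,2\tau)<\mu<2$. Then $\alpha>1>\beta$, so $y_0$ and $y_1$ can be chosen so that $x=(\alpha y_0,\beta y_1,0,\dots,0)$ satisfies $|x|^2=x\cdot y$. Therefore
$$\Phi(y)^2\ge x_0^2+\tau x_1^2-\mu(|x|^2-x\cdot y)=\frac{\mu^2}4\Big(\frac{y_0^2}{\mu-1}+\frac{y_1^2}{\mu-\tau}\Big).$$
For the first claim take $\mu=(1-\rho\tau)/(1-\rho)$. For the second, use $\mu^2\ge4(\mu-1)$ and let $\mu\uparrow2$. ∎

The weights $1/2$ in (2.5) are optimal as well. For $N$ distinct splits $\tau_m=1/N$. If $y=(y_0,0,\dots,0,y_m)$, the bagged root risk tends to $y_0$ as $N\to\infty$, while $\Phi(y)\ge(y_0+|y|)/2$.

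## 4. Size and number of the splits

Let $L\ge2$ and $2\le M\le n$. Define the worst-case excess over the full-sample risk,
$$\mathcal E(\mathbb S)=\sup\big\{R_n(\tilde p^{\mathbb S},p)-R_n(\lambda)\big\}.$$
The supremum is over $p\in\mathcal P_0$, all sets of $M$ additive estimators, and all $\lambda\in H$ with $\kappa(\lambda)\le1$. We write $\mathcal E^{\bf C}$ for $H=\Lambda^M$ and $\mathcal E^{\bf L}$ for $H=\mathbb R^M$. The relevant parameter is the mean overlap of the validation samples,
$$\chi=\frac1n\sum_i(1-\pi_i)^2=(1-\rho)^2+\rho(\tau-\rho)\ \ge\ \max\Big\{\frac{\ell^2}{n^2},\frac\ell{nN}\Big\}.\tag{4.1}$$
The second lower bound holds because each non-zero $1-\pi_i$ is at least $1/N$. It is attained when the validation samples are disjoint.

The vector $\lambda=0$ is allowed and has $R_n(0)\le L$, so we may restrict the supremum to $R_n(\lambda)\le L$. If $\ell\le n/2$, then $V\le2L$ and
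$$R_{m(2-\tau)}(\lambda)-R_n(\lambda)=\frac{\chi V}{2-\tau}\le2L\chi.\tag{4.2}$$

**Lemma 4.1.** *For every $\mathbb S$, we have $\mathcal E^{\bf L}(\mathbb S)\ge\chi/8$ and $\mathcal E^{\bf C}(\mathbb S)\ge\chi/16-64/\ell$.*

PROOF. Use (3.2) with $x=(\frac12,\frac12,0,\dots)$ and $y=(\frac\rho{1+\rho},\frac1{1+\rho},0,\dots)$. Then $|x|^2=x\cdot y$ and $\theta=-\eta_0$. This time let $F$ be the isometry that sends the monomials to independent Rademacher functions on $[0,1]^d$, independent of the label $U$. Put $p=1+F\theta$, $\hat p_j^S=1+Fv_j^S$ for $j=1,2$, and $\hat p_j^S=0$ for $j>2$. Take $\lambda=(1,0,\dots,0)$. Then $\kappa\le1$ for large $J$, and $R_n(\lambda)=\rho/(1+\rho)$.

On the event that all indeterminates are distinct, (3.3) gives $e_0^S=\hat p_2^S-p=F(\eta_0+\eta_1^S)/2$ for both choices of $H$. On this event, whose probability tends to 1 as $J\to\infty$,
$$\|\bar e_0\|^2-R_n(\lambda)=\frac{\tau-\rho}4+\frac{(1-\rho)^2}{4(1+\rho)}\ge\frac\chi8.$$
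In the linear case, $\bar\zeta$ is centered given $U_1,\dots,U_n$, and these determine $\bar e_0$. So the risk is at least $E\|\bar e_0\|^2$.

In the convex case, work on the same event. The projection of $\bar e_0$ onto the span of $1,F\eta_0,F\eta_1^S$ is $e_0^S-r_SF\eta_1^S/2$, where
$$r_S=\frac1{Nm}\sum_{S'}|S\setminus S'|\le\min(1,\ell/m)\le\frac{2\ell}n.$$
Since $\Pi^Se_0^S=0$, we get $\|\Pi^S\bar e_0\|\le\ell/n\le\sqrt\chi$. By (2.2),
$$\|\bar e\|^2\ge\|\bar e_0\|^2-\frac{2\sqrt\chi}N\sum_S\|\zeta^S\|.$$
Finally, $E\|\zeta^S\|\le2/\sqrt\ell$ and $4\sqrt{\chi/\ell}\le\chi/16+64/\ell$. ∎

**Theorem 4.1.** *For every $\mathbb S$, we have $\mathcal E^{\bf C}(\mathbb S)\ge c(\chi+M/\ell)$. If $\ell\le n/2$, then $\mathcal E^{\bf C}(\mathbb S)\le2L\chi+4LM/\ell$. Consequently, up to constants depending on $L$,*
$$\min_{\ell,\ |\mathbb S|\le N}\mathcal E^{\bf C}(\mathbb S)\asymp\sqrt{\frac M{nN}}+\Big(\frac Mn\Big)^{2/3}.\tag{4.3}$$

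PROOF. The upper bound follows from (2.9) and (4.2).

For the lower bound, let $p$ be uniform on the cube and let $\phi_1,\dots,\phi_{M-1}$ be independent Rademacher functions. Take the constant estimators $p+M\phi_j$, $j<M$, and $p$. The aggregate is then $p+\sum_jZ^S(\phi_j)_+\phi_j$. The second and fourth moments of $Z^S(\phi_j)$ give $EZ^S(\phi_j)_+\ge(12\ell)^{-1/2}$. Averaging does not change the bias, so $\mathcal E^{\bf C}(\mathbb S)\ge(M-1)/(12\ell)$. Together with Lemma 4.1, this proves the first assertion.

The lower bound in (4.3) follows from (4.1) by minimizing over $\ell$. For the upper bound, use $N'=\min(N,\lfloor(n/M)^{1/3}\rfloor)$ disjoint validation samples of size $\ell=\lfloor\sqrt{nMN'}/2\rfloor$. ∎

So the order stops improving at about $(n/M)^{1/3}$ splits. The obstacle is that the constraint turns validation noise into bias. The linear aggregate has no such bias, and part of its validation noise averages out.

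**Theorem 4.2.** *For every $\mathbb S$, we have $\mathcal E^{\bf L}(\mathbb S)\ge c\,(\chi+(n\ell)^{-1/2})$. If $\mathbb S$ has $N\ge2$ disjoint validation samples, then*
$$\mathcal E^{\bf L}(\mathbb S)\le2L\chi+c_ML\,\frac{(\log2N)^{c_M}}{\ell\sqrt N},\tag{4.4}$$
*where $c_M$ depends only on $M$. Consequently, for fixed $M$ and $L$,*
$$c\,n^{-4/5}\le\min_{\ell,\,\mathbb S}\mathcal E^{\bf L}(\mathbb S)\le n^{-4/5}(\log n)^{O(1)}.$$

We use the following result of Kane (2014). Let $s$ be uniform on $\{\pm1\}^N$, and let $s^{(i)}$ be $s$ with its $i$th sign changed. For every polynomial $Q$ of degree at most $r$,
$$\sum_iP\big(\mathbf 1\{Q(s)>0\}\ne\mathbf 1\{Q(s^{(i)})>0\}\big)\le\Gamma(N,r):=c_r\sqrt N(\log2N)^{c_r},\tag{4.5}$$
where $c_r$ depends only on $r$.

PROOF OF (4.4). *Reduction to the averaged noise.* Apply Lemma 2.1 with $\mu=2$. Since $\langle e_0,e_0-u\rangle\le0$ and $\langle e_0,\xi'\rangle=0$, inequality (2.7) gives $\|\bar e_0\|_*^2\le\Psi_2-\|e_0-w\|_*^2$. By (2.6),
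$$\langle\zeta,\bar w\rangle=(1-\tau)\beta\langle\zeta,\Pi\xi'\rangle\le\frac{\kappa LM}n.$$
Also $2\langle\bar\zeta,\bar e_0-\bar w\rangle\le\|\bar\zeta\|_*^2+\|e_0-w\|_*^2$. Expanding $\|\bar e_0+\bar\zeta\|_*^2$, we obtain
$$R_n(\tilde p^{\mathbb S},p)\le R_{m(2-\tau)}(\lambda)+\frac{2\kappa LM}n+2\|\bar\zeta\|_*^2.\tag{4.6}$$

*Covariance between splits.* This step is the usual stability argument for cross-validation [cf. Kumar et al. (2013)]. Number the validation blocks, and the splits, from 1 to $N$. Let $\Pi^0$ be the projector computed from the points outside blocks 1 and 2, together with a new independent block. The products
$$(\Pi^0Z^1,\Pi^2Z^2),\qquad(\Pi^1Z^1,\Pi^0Z^2),\qquad(\Pi^0Z^1,\Pi^0Z^2)$$
have mean zero. To see this, integrate over block 2 in the first and over block 1 in the others. By the Cauchy–Schwarz inequality, symmetry and (2.1),
$$E(\zeta^1,\zeta^2)=E\big((\Pi^1-\Pi^0)Z^1,(\Pi^2-\Pi^0)Z^2\big)\le\frac L\ell E\|\Pi^1-\Pi^0\|_{\rm HS}^2.$$
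Therefore
$$\|\bar\zeta\|_*^2\le\frac{L(M+\mathcal I)}{N\ell},\qquad\mathcal I=(N-1)E\|\Pi^1-\Pi^0\|_{\rm HS}^2.\tag{4.7}$$

*Stability of the span.* Draw two independent copies of each of the blocks $2,\dots,N$. Let uniform signs $s=(s_2,\dots,s_N)$ decide which copies enter the training sample of split 1, and let $\Pi(s)$ be the resulting projector. Then
$$\mathcal I=\sum_iE\|\Pi(s)-\Pi(s^{(i)})\|_{\rm HS}^2.$$
Condition on all the observations. By additivity, the operator $A(s):\lambda\mapsto\mathsf p_\lambda$ is affine in $s$. Let $g$ be a standard Gaussian vector in a finite-dimensional space containing the ranges of all the $A(s)$, and put $f(s)=\|\Pi(s)g\|^2$. Then
$$f(s)=\lim_{\varepsilon\downarrow0}\ (A^*g)^\top(A^*A+\varepsilon I)^{-1}A^*g,\qquad A=A(s).$$
By Cramer's rule, the expression under the limit is a ratio of polynomials in $s$ of degree at most $2M$, with a positive denominator. The discrete cube is finite. So, for each $g$ and all but finitely many $t$, the set $\{f>t\}$ has the form $\{Q>0\}$ with $\deg Q\le2M$. Put $\tilde f=\min(f,t_0)$ and integrate (4.5) over $0<t<t_0$. This gives
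$$\sum_iE|\tilde f(s)-\tilde f(s^{(i)})|\le t_0\,\Gamma(N,2M).$$

Given $s$, the variable $f(s)$ is chi-square with at most $M$ degrees of freedom, so $Ee^{f(s)/4}\le2^{M/2}$. Take $t_0=2M+4\log(64N)$. Since $x_+^2\le32e^{x/4}$, we get $E(f(s)-t_0)_+^2\le1/(2N)$. The variance formula for a Gaussian quadratic form now gives
$$2E\|\Pi(s)-\Pi(s^{(i)})\|_{\rm HS}^2\le E\big(f(s)-f(s^{(i)})\big)^2\le2t_0E|\tilde f(s)-\tilde f(s^{(i)})|+\frac2N.$$
Hence $\mathcal I\le t_0^2\,\Gamma(N,2M)+1$. With (4.2), (4.6), (4.7) and $N\ell\le n$, this proves (4.4). ∎

PROOF OF THE REMAINING ASSERTIONS. By Lemma 4.1 and (4.1), it suffices to prove $\mathcal E^{\bf L}(\mathbb S)\ge c(n\ell)^{-1/2}$ for large $n$ and $\ell\le n/2$. The example uses near ties, like the majority example of Nachum, Urbanke and Weinberger (2025) for cross-validated risk estimates.

Let $p$ be uniform on the cube, let $\phi_1,\phi_2$ be independent Rademacher functions, and let $n_0\in\{0,1\}$ have the parity of $n$. Put
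$$T_S=\sum_{i\in S}\phi_1(X_i)-n_0,\qquad W_j=\sum_{i\notin S}\phi_j(X_i),\qquad T=T_S+W_1.$$
The variable $T$ is even and does not depend on $S$. Take $\hat p_1=p$ and $\hat p_2^S=T_S\phi_1+\sqrt\ell\,\phi_2$, and let the other estimators be zero. The oracle risk is zero, $e=\zeta$, and
$$\sqrt\ell\,(\zeta^S,\phi_2)=\frac{T_SW_1+\sqrt\ell\,W_2}{T_S^2+\ell},\qquad\frac{T_SW_1}{T_S^2+\ell}\le\frac{|T|}{2\sqrt\ell}-\frac{T_S^2}{T_S^2+\ell}.$$

The event $\{\sqrt\ell\le|W_1|\le2\sqrt\ell\}$ has probability bounded below, uniformly in $\ell\ge1$. By the local limit theorem for $T_S$, there is a $c_3\in(0,1]$ such that, for every even $t$ with $|t|\le\sqrt\ell/2$,
$$P\big(T=t,\ \sqrt\ell\le|W_1|\le2\sqrt\ell\big)\ge c_3n^{-1/2}\ge c_3P(T=t).$$
On the event on the left, $T_S^2/(T_S^2+\ell)\ge1/5$.

Let $G=\{|T|\le c_3\sqrt\ell/5\}$, so that $P(G)\ge c\sqrt{\ell/n}$. The variable $W_2$ is centered and independent of $(T_S,W_1)$. Hence, for every $S$,
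$$\sqrt\ell\,E\big[(\zeta^S,\phi_2)\mathbf 1_G\big]\le\Big(\frac{c_3}{10}-\frac{c_3}5\Big)P(G).$$
Average over $S$ and apply the Cauchy–Schwarz inequality. This gives
$$E\|\bar\zeta\|^2\ge\frac{c_3^2P(G)}{100\,\ell}\ge\frac c{\sqrt{n\ell}}.$$

Finally, $\ell^2/n^2+(n\ell)^{-1/2}\ge n^{-4/5}$ for all $\ell$. The choice $\ell=\lfloor n^{3/5}\rfloor$, $N=\lfloor n/\ell\rfloor$ in (4.4) attains this order up to logarithms. ∎

For $\ell=1$ and $N=n$, (4.4) gives $\mathcal E^{\bf L}=n^{-1/2+o(1)}$ for fixed $M$, while $\mathcal E^{\bf C}$ stays bounded away from zero. For a single split, both aggregates have best order $\sqrt{M/n}$. In the linear case this follows from (2.9), Lemma 4.1 and the example in the proof of Theorem 4.1, where the risk is $(M-1)/\ell$. We have not determined the logarithmic factor or the dependence on $M$ in Theorem 4.2.

## 5. Averaged kernel aggregates

Let $\hat p_{n,h}$ be the kernel estimator with bandwidth $h$ and kernel $K\in L_2$. Suppose that the Fourier transform of $K$ takes values in $[0,1]$ and is non-increasing along rays. Rigollet and Tsybakov (2007, Section 5) construct a grid $\mathcal H$ of $M=O(\log^2n)$ bandwidths. Their inequalities (5.4) and (5.5) imply that, for large $n$ and all $p\in\mathcal P_0$,
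$$\min_{h\in\mathcal H}R_n(\hat p_{n,h},p)\le\Big(1+\frac c{\log n}\Big)\inf_{h>0}R_n(\hat p_{n,h},p)+\frac{c\log n}n.$$
Each of these estimators has $\kappa\le1$, so Theorem 2.2 gives the following.

**Corollary 5.1.** *Let $\rho$ stay in a compact subset of $(0,1)$. For large $n$, the averaged linear or convex aggregate over $\mathcal H$ satisfies, for all $p\in\mathcal P_0$,*
$$R_n(\tilde p^{\mathbb S},p)\le\Big(C(\rho,\tau)+\frac c{\log n}\Big)\inf_{h>0}R_n(\hat p_{n,h},p)+\frac{c\log^2n}n.$$

For equal halves, the default in their simulations, the constant takes the following values.

| Splits | one | 2 random | 10 random | 20 random | all | 2 complementary |
|---|---|---|---|---|---|---|
| $C(1/2,\tau)$ | 2 | 1.5 | 1.168 | 1.145 | 1.125 | 1.125 |

This is consistent with the plateau that they observed. It also shows that swapping the two halves once gives the same guarantee as using all splits.

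The estimators of Section 3 were built for the lower bound. Our last result shows that the constant is already reached by two ordinary kernel estimators.

**Theorem 5.1.** *Let $d=1$, and let $n\to\infty$ with $\rho$ and $\tau$ fixed. Let $\hat p_1,\hat p_2$ be the sinc kernel estimators with bandwidths $n^{-1/8}$ and $n^{-1/4}$, and let $H$ be $\mathbb R^2$ or $\Lambda^2$. For each $\varepsilon>0$ there are densities $p_n\le1$ such that*
$$\liminf_{n\to\infty}\frac{R_n(\tilde p^{\mathbb S},p_n)}{\inf_{\lambda\in H}R_n(\lambda)}\ge C(\rho,\tau)-\varepsilon.$$

PROOF. Put $T=n^{1/4}$ and $v=T/(\pi n)$, and fix $s>0$. Let $\vartheta$ be real, even, smooth and supported in $\{1/2<|t|<1\}$, with $\int\vartheta^2=2s$. Let $p=p_n$ have Fourier transform $e^{-|t|}+n^{-1/2}\vartheta(t/T)$. It differs from the Cauchy density by $O(n^{-1/4}(1+x^2)^{-1})$, so it is a density bounded by 1 for large $n$.

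Let $g=\hat p_2^S-\hat p_1^S$ and $f=Eg$. Their Fourier transforms are supported in $\sqrt T\le|t|\le T$, so both are orthogonal to $\hat p_1^S$. Put $r=\hat p_1^S-(p-f)$. Plancherel's formula gives
$$\|f\|^2\sim sv,\qquad E\|g-f\|^2\sim v/\rho,\qquad E\|r\|^2=o(v).$$
The function $g-f$ is a mean of $m$ independent centered terms, with squared norms $O(T)$ and with $\kappa\le1$. Hence
$$\operatorname{Var}\|g-f\|^2=O(T/m^2+T^2/m^3)=o(v^2),\qquad\operatorname{Var}\big[(f,g)\big]=O(v/m)=o(v^2).$$
So $\|g\|^2/v\to s+1/\rho$ and $(f,g)/v\to s$ in mean square.

Take $\lambda=(1-a,a)$ with $a=\rho s/(1+\rho s)$, so that $u=ag-f+r$. By (2.2), $\|e_0-u\|^2\le(u,u-e_0)$. Therefore
$$\|e_0-u\|\le\|\Pi u\|\le\frac{\big|a\|g\|^2-(f,g)\big|}{\|g\|}+\|r\|.$$
The fraction is $o_P(\sqrt v)$. It is at most $\|g\|+\|f\|$, whose fourth moment is $O(v^2)$. Since also $\|\zeta\|_*^2=o(v)$, we obtain $\|e-u\|_*^2=o(v)$. Thus
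$$R_n(\tilde p^{\mathbb S},p)=\|\bar u\|_*^2+o(v)=v\big\{(1-a)^2s+a^2\tau/\rho+o(1)\big\}.$$
On the full sample, the weight $s/(1+s)$ in place of $a$ gives the risk $v\{s/(1+s)+o(1)\}$. The ratio of the two risks tends to
$$\Big(1+a\,\frac{1-\rho}\rho\Big)\big(1-a(1-\tau)\big).$$
As $s$ varies, $a$ runs over $(0,1)$, and the supremum of this expression is $C(\rho,\tau)$. ∎
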